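## THE SECOND TERM IN THE VALUE OF THE PRINCESS AND MONSTER GAME IN A CONVEX DOMAIN

Claude

*Autonomous unpublished manuscript*

**1.** Borovkov [3] extended to $R^m$ a random walk which Lalley and Robbins [10] had introduced as a search strategy in the plane. The walk crosses a convex domain along chords, and the cosine law by which it leaves the boundary makes its stationary distribution uniform. In [3] this property serves to compute integrals. Here we take the walk back to the problem it came from, the princess and monster game of Isaacs [8]. For every convex body and small capture radius we determine the sign and the exact order of the second term in the value of this game.

Let $\Omega\subset R^m$, $m\ge2$, be a compact convex set with interior points. The monster chooses a path $X(t)$ in $\Omega$ with speed at most 1, and the princess chooses a continuous path $Y(t)$ in $\Omega$. Neither sees the other, and both may randomize. The payoff to the princess is the capture time
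$$\tau=\inf\{t\ge0:|X(t)-Y(t)|\le r\}.$$
Let $v_-(r)$ be the supremum, over her mixed strategies, of $\inf_X\mathbf E\tau$. Let $v_+(r)\ge v_-(r)$ be the infimum, over his mixed strategies, of $\sup_Y\mathbf E\tau$. Write $\mu$ for Lebesgue measure and $\kappa$ for the volume of the unit ball of $R^{m-1}$, and put
$$\lambda=\kappa r^{m-1}/\mu(\Omega).$$
Gal [6] solved the game to first order: its value is $(1+o(1))/\lambda$ as $r\to0$. See also [1, 5, 7, 10]. As far as we know, neither the sign nor the order of the remainder has been determined. Both turn out to be different in the plane and in higher dimensions.

**Theorem.** *There are constants $c,C>0$, depending only on $\Omega$, such that for all sufficiently small $r$*
$$(1)\qquad \frac{\mu(\Omega)}{2r}-Cr^{-1/3}\le v_-(r)\le v_+(r)\le\frac{\mu(\Omega)}{2r}-cr^{-1/3}\qquad\text{if } m=2,$$
$$(2)\qquad \frac{\mu(\Omega)}{\kappa r^{m-1}}+cr^{2-m}\le v_-(r)\le v_+(r)\le\frac{\mu(\Omega)}{\kappa r^{m-1}}+Cr^{2-m}\qquad\text{if } m\ge3.$$
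*The same holds if the speed of the princess is bounded by any fixed positive number.*

No smoothness of $\partial\Omega$ is required. We do not decide whether the normalized second terms converge.

The exponents have a simple informal explanation. A princess who moves with speed $u$ raises her rate of encounters by a fraction of order $u^2$. On the other hand, for a time of order $1/u$ the monster can profit from remembering where he has been, which is worth a fraction $\lambda/u$. The two effects balance at $u=\lambda^{1/3}$. In the plane this gives (1). For $m\ge3$ both are smaller than the fraction $r$ which the monster must waste at the boundary.

**Remark.** The hardest part is the upper bound in (1). The monster has to beat the rate $\lambda$ of purely random search against every continuous path, however fast. He does so by interrupting the walk from time to time to sweep a Cantor set in zigzags.

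Several ingredients are borrowed. The dependence of the encounter rate on the relative speed is due to Koopman [9]. Randomly displaced tracks are used by Gal [6]. Prescribing the stationary density of a piecewise linear process through its turning rate is familiar from sampling algorithms such as [4]. The conditioning in Section 7 is modelled on [2], and Lemma 2 uses a stopping argument of Calderón–Zygmund type.

**2.** Both players will use a version of the walk of [3] with a prescribed stationary density. By scaling we assume that $\Omega$ contains the ball $B(0,100)$. Positive constants depending only on $\Omega$ are denoted by $c,C$. We write $d\theta$ for the uniform distribution on the unit sphere $S$, $dp$ for the area element of a boundary, and $n_x$ for the inner normal, which exists almost everywhere.

Let $D$ be a convex body with $\Omega\subset D\subset\Omega+B(0,1)$. Let $f:D\times S\to[1/2,3]$ be Lipschitz in $x$, even in $\theta$, and independent of $\theta$ on $\partial D$. Let $a(x)$ satisfy, for some $g\in(0,1)$,
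$$(3)\qquad \max(1,|\nabla_xf|)\le a(x)\le C\Big(1+\frac{g}{(g+\operatorname{dist}(x,\partial D))^2}\Big).$$
Put $a^\pm=a\pm\frac12\theta\cdot\nabla_xf$. Then $a/2\le a^\pm\le3a/2$ and $\int a^\pm d\theta=a$.

The *$f$-walk* consists of *flights* with constant velocity $\theta\in S$, separated by *pauses* of a fixed duration in $[0,1]$. A flight ends at rate $a^-/f$, or on reaching $\partial D$. After the pause a new direction is drawn. It has density $a^+/a$ at an interior point, and density proportional to $(\theta\cdot n_x)_+$ at a boundary point. The place and starting time $(x,t)$ of a pause form a *vertex*. Set
$$M(dx)=a\,dx+\Big(f\int(\theta\cdot n_x)_+d\theta\Big)dp .$$
By (3), $M(D)\le C$.

**Lemma 1.** (a) *The measure equal to $f\,dx\,d\theta$ on flights and to $M(dx)\,ds$ on pauses ($s$ being the time elapsed in the pause) is invariant. Under it flights start and end with intensities $a^\pm dx\,d\theta\,dt$ in the interior and $f(\theta\cdot n_x)_\pm dp\,d\theta\,dt$ on the boundary.*

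(b) *There are $k_0,t_0\le C$ such that the $k_0$th vertex after any vertex $(x,t)$ has density at least $c$ on $B(0,2)\times[t+t_0,t+t_0+\operatorname{diam}D+5]$. From any initial state, the law at time $t$ is within $Ce^{-ct}$ of the stationary law $\pi$ in total variation. The probability of more than $k$ vertices in time $t$ is at most $e^{C(t+1)-ck}$.*

(c) *If the pauses have duration zero, the walk is reversible up to the change $\theta\to-\theta$, and its transition probabilities over any time $t\ge C$ are at least $c\pi$.*

*Proof.* If flights start with the stated intensities, their density $F$ solves $\theta\cdot\nabla F=a^+-a^-F/f$ along almost every line, with $F=f$ at the point of entry. Hence $F=f$. The flights then end with the stated intensities, which return the measure $M$ to the pauses. This proves (a).

From any vertex, consider the directions pointing at $B(0,10)$. The density of the new direction is at least $c$ on them. Along such a ray the distance to $\partial D$ is, by convexity, at least $c$ times the distance travelled, until the ball is reached. So the integral of $a$ is bounded, and with probability at least $c$ the next flight has length at least 1 and ends in $B(0,20)$. This gives the bound on the number of vertices.

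In $B(0,50)$ we have $1\le a\le C$. Any point of the set in (b) can be reached within this ball by a broken line with a fixed number of sides, of lengths bounded below, whose last two directions satisfy $\theta_1\cdot\theta_2\le0$. The map $(s_1,s_2\theta_2)\mapsto(s_1\theta_1+s_2\theta_2,s_1+s_2)$ has Jacobian $1-\theta_1\cdot\theta_2$. The lower bound for the density follows. From any state a vertex occurs within time $\operatorname{diam}D+1$. Hence at a fixed time the state has density at least $c$ on $B(0,1)\times S$, and Doeblin's argument completes (b).

A flight between interior points $x_1,x_2$ of a given line has intensity
$$a^+(x_1)a^-(x_2)\,(f(x_1)f(x_2))^{-1/2}\exp\Big(-\int_{x_1}^{x_2}a/f\Big).$$
At a boundary end, $f$ replaces $a^\pm$. This expression is unchanged by reversal. Composing the minorization on $B(0,1)\times S$ with its time reversal gives the last assertion. $\square$

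**3.** We now prove the lower bounds. The princess follows the stationary $f$-walk in $D=\Omega$, without pauses, slowed down to the speed $u=\lambda^{1/3}$. The function $f=f(x)$ is chosen below, and $Z=\int_\Omega f\,dx\ge\mu(\Omega)$.

Fix a path $X$. Let $A_k$ be the event that $R(t)=|Y(t)-X(t)|$ exceeds $r$ at time $kr$ but not throughout $[kr,kr+r]$. We shall arrange that
$$(4)\qquad \mathbf P(A_k)\le p:=\kappa r^m(1+u^2)/Z .$$

Suppose first that $f\le1$ within distance $r(1+u)$ of $X([kr,kr+r])$. If $A_k$ occurs and $R(kr)\ge r+h$, then the integral of $\mathbf 1\{r<R<r+h\}(R')_-$ over this time interval is at least $h$. For $h<ur$ the expectation of this integral is at most
$$\frac{h\kappa(r+h)^{m-1}}{Z}\int_{kr}^{kr+r}\!\!\int|X'(t)-u\theta|\,d\theta\,dt .$$
The inner integral is at most $(1+u^2)^{1/2}$. Letting $h\to0$ gives (4). For $m=2$ we simply take $f=1$.

Let $m\ge3$. Since $\partial\Omega$ is differentiable almost everywhere, Egorov's theorem gives a set of points $x\in\partial\Omega$, of positive area, on which $(\Omega-x)/r$ converges to the tangent half-space locally in measure and uniformly in $x$. Choose at least $cr^{1-m}$ points in this set, at mutual distances at least $30r$. Near each of them use coordinates $y$ with unit length $r$ in which $\Omega\subset\{y_m\ge0\}$. There we put
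$$f=1+\varepsilon(F_1-c_0\delta F_2),$$
and elsewhere $f=1$. Here $F_1,F_2$ are smooth functions with values in $[0,1]$. The first is supported in $\Delta=\{|y|\le1,|y_m|\le\delta\}$ and has integral at least $c\delta$ over $y_m>0$. The second equals 1 on $B(0,6)$ and vanishes outside $B(0,10)$. For small $c_0=c_0(m)$ and fixed small $\delta,\varepsilon$ we get
$$(5)\qquad Z\ge\mu(\Omega)+cr,$$
and (3) can be satisfied with $g=r$.

It remains to check (4) when the monster comes within $1+u$ of one of the sets $\Delta$, in these coordinates. Let $W$ be the union of the balls $B(X(t),1+u)$ over the time interval, with the initial ball removed. Then $W\subset B(0,6)$. The crossing argument above, applied to a point at rest, gives $\mu(W)\le\kappa+O(u)$. Moreover
$$(6)\qquad Zr^{-m}\mathbf P(A_k)\le(1-c_0\varepsilon\delta)\,\mu(W\cap\{y_m\ge0\})+\varepsilon\mu(W\cap\Delta)+O(u).$$

Put $s=\delta^{1/4}$. Call a point of $W\cap\Delta$ exceptional if it is within $s$ of the initial ball, or if its projection on $\{y_m=0\}$ is within $s$ of the projection of the path. Each horizontal section of the exceptional set has measure at most $C(s+s^{m-2})$. Since $m\ge3$, this set has volume at most $C\delta^{5/4}$. If all points of $W\cap\Delta$ are exceptional, the right side of (6) is therefore less than $\kappa$, provided $\delta$ was chosen small enough and $r$ is small.

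Otherwise take a non-exceptional point, lying in $B(X(t),1+u)$ say, and move it horizontally by $s/2$ towards $X(t)$. Its squared distance from $X(t)$ decreases by at least $3s^2/4$. The ball of radius $s^2/8$ about the new point thus lies in $W$. Its centre has height at most $s^4$, so $\mu(W\cap\{y_m<0\})\ge cs^{2m}$. If $\varepsilon$ is small in terms of $\delta$, the right side of (6) is again less than $\kappa$. So (4) always holds.

Let $Q(t)=\mathbf P(\tau>t)$; then $Q(0)\ge1-Cr^m$. Run the princess's walk backwards from its state at time $kr$. By Lemma 1(c) there is a multiple $t_1\le C/u$ of $r$ such that in each step of length $t_1$ the state is redrawn from $\pi$ with probability $c$. Ignoring captures between the first such redrawing and time $kr$, and using the Markov property at time $kr$, we obtain
$$Q(kr)-Q(kr+r)\le p\sum_{j\ge1}c(1-c)^{j-1}Q(kr-jt_1).$$
Put $\lambda'=(p/r)(1+C_1\lambda/u)$, and suppose that $Q(ir+r)\ge e^{-\lambda'r}Q(ir)$ for $0\le i<k$. Then $Q(kr-jt_1)\le e^{\lambda'jt_1}Q(kr)/Q(0)$. So for small $r$ the sum is at most $(1+C\lambda/u)Q(kr)$, with $C$ independent of $C_1$. For large $C_1$ the supposition follows for $i=k$. By induction it holds for all $i$, and
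$$\mathbf E\tau\ge r\sum_{k\ge1}Q(kr)\ge\frac{Z}{\kappa r^{m-1}}\big(1-C\lambda^{2/3}\big).$$
This is the lower bound in (1). For $m\ge3$ we have $\lambda^{2/3}=o(r)$, and (5) gives the lower bound in (2).

**4.** For the upper bounds we need to know what motion costs the princess. Fix $L>0$ and a continuous $Y:[0,L]\to\Omega$, extended by constants to the real line. For $0<\eta\le1/10$ put
$$U_\eta=\{t\in[0,L]:\ |Y(s)-Y(t)|>\eta|s-t|+r\ \text{ for some } s\}.$$
The *line* $(z,\theta)$ is the motion $t\mapsto z+t\theta$. It comes within $r$ of the princess during $[0,L]$ exactly when $z$ lies in the closed $r$-neighbourhood of the curve $Y_\theta(t)=Y(t)-t\theta$, $0\le t\le L$. Let $t(z,\theta)$ be the first time in $[0,L]$ at which it does so.

We shall select subsets $K_\theta$ of these neighbourhoods and put
$$d\nu=(\kappa r^{m-1})^{-1}\mathbf 1\{z\in K_\theta\}\,dz\,d\theta,\qquad \mathcal E=|\nu|-L+1,$$
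where $|\nu|$ is the total mass. For a set $A$ of times, $\nu(A)$ is the mass of the lines with $t(z,\theta)\in A$.

**Lemma 2.** *The sets $K_\theta$ can be chosen so that $\mathcal E\ge1$ and*
$$(7)\qquad \mu(K_\theta\cap B(z,s))\le Cr^{m-1}s\quad\text{for all }\theta,z,s,$$
$$(8)\qquad \nu(U_\eta)\le C\mathcal E/\eta^2\quad\text{for all }0<\eta\le1/10,$$
$$(9)\qquad |I|-C\le\nu(I)\le C(|I|+1)\quad\text{for all intervals }I\subset[0,L].$$

*Proof.* Write $kI$ for the interval concentric with $I$ and $k$ times as long. Call a dyadic interval $I$ *fast* (for a given $\eta$) if $|I|\ge r/\eta$ and $\operatorname{diam}Y(3I)\ge\eta|I|/2$. Fast intervals have length at most $C/\eta$. They cover $U_\eta$: if $s$ witnesses $t\in U_\eta$, take $I\ni t$ with $|I|/2<|s-t|+r/\eta\le|I|$. If $I$ is a maximal fast interval, its ancestors are not fast, and so
$$(10)\qquad |Y(s)-Y(t)|\le\eta\max(|I|,|s-t|)\qquad(t\in I,\ s\in R).$$
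Let $\mathcal I_\eta$ be the finite family of maximal fast intervals with $9I\subset[0,L]$, and put $e(\eta)=\eta^2\sum_{I\in\mathcal I_\eta}|I|$. Fix an $\eta$ with $e(\eta)\ge\frac12\sup e$.

Fix $\theta$ and call $-z\cdot\theta$ the *level* of $z$. The level of $Y_\theta(t)$ is $t-\theta\cdot Y(t)$. These levels fill an interval $J_\theta$, and $\int|J_\theta|\,d\theta\ge L$. For $I\in\mathcal I_\eta$ with centre $t_I$, let $J_I$ be the interval of radius $3|I|$ about the level of $Y_\theta(t_I)$. By (10), $J_I\subset J_\theta$, and $J_I$ contains all levels within $r$ of those of the closed arc $\Gamma=Y_\theta(\overline{3I})$. Also by (10), the intervals $\frac1{12}J_I$ are disjoint.

Call $I$ *transversal* if the projection of $\Gamma$ on some unit vector $e\perp\theta$ has length at least $\eta|I|/4$. Each $I$ is transversal for at least half of all $\theta$. By Vitali's lemma select transversal intervals with disjoint $J_I$ whose total length is at least $c$ times that of all transversal ones.

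At each level in $J_\theta$, begin with one $(m-1)$-dimensional disc of radius $r$, perpendicular to $\theta$ and centred on the curve. For each selected $I$ we modify these discs. Put $h=c_1\eta r$ and $r'=(r^2-h^2)^{1/2}$. For every $y$ in the projection of $\Gamma$ on $e$ choose $z(y)\in\Gamma$ with $z(y)\cdot e=y$, and let
$$E_I=\{z(y)+s\theta+w:\ |s|\le h,\ w\perp\theta,\ w\perp e,\ |w|\le r'\}.$$
For a level $x$ let $\Gamma_x$ be the part of $\Gamma$ with levels in $[x-h,x+h]$. If it is non-empty, project its two extreme points in the directions $\pm e$ to the level $x$. Replace the disc at this level by two open half-discs of radius $r'$, centred at these projections and facing in the directions $\pm e$ respectively.

The half-discs do not meet $E_I$, and all these sets lie within $r$ of the curve. Let $K_\theta$ consist of the remaining discs, the half-discs and the sets $E_I$. All choices can be made measurably, for instance by taking earliest times.

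The replacement loses volume at most $Cr^{m-3}h^2|I|$, while $\mu(E_I)\ge cr^{m-2}h\eta|I|$. For small $c_1$ the net gain is at least $cr^{m-1}\eta^2|I|$. Averaging over $\theta$ gives
$$(11)\qquad \mathcal E\ge1+c\sup e .$$

The discs and half-discs satisfy (7), by integration over levels. So does each $E_I$, by integration in the direction $e$. In addition $\mu(E_I)\le Cr^{m-1}|J_I|$. Among the selected $J_I$ which meet the range of levels of a ball, all but two are contained in it. This proves (7).

The upper bound in (9) follows from (7). For the lower bound, note that $t(z,\theta)$ differs from the level of $z$ by at most $C$. A whole $J_I$ has a net gain, and a part of one loses at most $C\eta^2|I|\le C$, in units of $\kappa r^{m-1}$.

Finally, for any $\eta$, (7) and (10) give $\nu(I)\le C|I|$ for $I\in\mathcal I_\eta$. The rest of $U_\eta$ lies within $C/\eta$ of the ends of $[0,L]$. Now (8) follows from (9) and (11). $\square$

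**5.** We describe the monster's strategy. He may be allowed to leave $\Omega$, since projecting his path on $\Omega$ increases neither his speed nor his distance from the princess. Put
$$g=Kr\ \ (m\ge3),\qquad g=r^{2/3+1/50}\ \ (m=2),\qquad \vartheta=(r/g)^{m-1},\qquad \ell=\log(1/r).$$
A large constant $K$ and new small constants $\varepsilon,\delta$ will be fixed at the end. The constants $c,C$ do not depend on them. All estimates are uniform in $Y$ and $L$, and a quantity is *negligible* if it is $O(r^k)$ for every $k$. Let
$$D=\Omega+B(0,2g),\qquad d(x)=g+\operatorname{dist}(x,\partial D),\qquad b=(g/d)^{m-1},\qquad a=1+mb/d .$$
Then $\int_Db\,dx\le Cg_*$, where $g_*=g$ for $m\ge3$ and $g_*=g\ell$ for $m=2$.

We construct a *skeleton* of flights and pauses, each pause lasting $20g$. The monster performs every flight of the skeleton translated by its own independent *shift* $\zeta$, uniform in $B(0,g)$. He uses the pauses to get from one flight to the next. The current shift is regarded as part of the state.

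For $m\ge3$ the skeleton is the stationary $f_0$-walk with $f_0=1+b$. Time is divided into *short* intervals of length $T_0=\ell^2$.

For $m=2$ we also need a random closed *loop*. Identify the plane with $\mathbf C$. Let $\beta=2/5$, take an integer $q$ with $\beta^q\asymp r^{1/100}$, and put $N=4^q\le r^{-1/50}$ and $H=\beta^q/100$. List in lexicographic order the points
$$c_j=\sum_{h=1}^q\beta^he_h,\qquad e_h\in\{\pm1\pm i\}.$$
If the words of $c_j$ and $c_{j'}$ first differ in place $h$, then $|c_j-c_{j'}|\ge2\beta^h/3$. Let $\sigma$ be uniform in $1\le|\sigma|\le2$, and let $\varphi$ be uniform in $[1/n_0,2/n_0]$, where the integer $n_0$ is chosen below. All random choices are independent. The loop is built in three steps.

*Zigzags.* The $j$th zigzag starts at $\sigma c_j$. It has $n_0$ flights of length $H$, called *strokes*, with directions $e^{i\varphi}$ and $-e^{-i\varphi}$ in turn. Each stroke starts $10g$ above the end of the preceding one.

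*Links.* Let $v$ be the vector from the end of the $j$th zigzag to the start of the next, in cyclic order. Join these points by three flights $w,v,-w$. Here $2|w|+|v|=3|c_{j+1}-c_j|$, and the angle from $v$ to $w$ is uniform in $[\pi/6,\pi/3]$.

*Drift.* There are $J=N(n_0+3)$ flights in all. Translate the $k$th by $\xi Je^{2\pi ik/J}$, where $\xi$ is uniform in $B(0,g/2\pi)$.

With a pause after each flight, the loop has a non-random duration $2T$. Choose $n_0$ so that $T\sim\delta r^{-1/3}$. Then $n_0\sim2T/(NH)$ and $Jg=o(H)$. The $j$th zigzag stays within $4H$ of $\sigma c_j$, and the three flights of a link have comparable lengths, at least $cH$. The pauses take a fraction $O(g/H)=o(r^{2/3})$ of the time. The gaps to be crossed in them, shifts included, are at most $13g$.

Now reverse the loop with probability $1/2$, rotate it uniformly, and translate it by a vector with a fixed smooth density supported in $B(0,1)$. Choose a *phase* $s$ uniformly modulo $2T$, and call it *admissible* if both $s$ and $s+T$ fall in flights. Let $\rho(x,\theta)$ be $\varepsilon$ times the density of the position and velocity at phase $s$, restricted to admissible phases. Then $\rho$ is even in $\theta$, is supported in $B(0,10)$, and satisfies $\rho+|\nabla_x\rho|\le C\varepsilon$. Put
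$$\Lambda=\lambda T,\qquad \alpha=\frac1{\mu(\Omega)}\iint\rho\,dx\,d\theta\sim\frac{\varepsilon}{\mu(\Omega)},\qquad f_0=1+b-\Lambda\rho,\qquad f_1=f_0-\rho .$$
For small $\varepsilon$ both functions satisfy (3), with the same $a$ and the same measure $M$.

In the plane, short intervals of length $T_0$ alternate with *long* intervals of length $T$. The skeleton starts from the stationary law of the $f_0$-walk and follows this walk in the short intervals. If at the beginning of a long interval it is in flight at $(x,\theta)$, then with probability $\rho/f_0$ it makes a *run*. That is, it draws a loop and an admissible phase conditioned on this position and velocity, and follows the loop for time $T$. Otherwise it follows the $f_1$-walk throughout the long interval. A flight in progress at the end of an interval continues into the next one, with the same shift.

Let $Z$ and $Z_1$ be the masses of the invariant measures of Lemma 1(a) for $f_0$ and $f_1$. With the convention $\rho=\alpha=\Lambda=0$ for $m\ge3$,
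$$(12)\qquad Z=\mu(\Omega)(1-\alpha\Lambda)+O(g_*),\qquad Z_1=Z-\alpha\mu(\Omega).$$
Admissibility is preserved by $s\mapsto s+T$, so runs end with the density $\rho/Z$ with which they began. Consequently, at all times, the part of the law outside runs is $Z^{-1}$ times the invariant measure of the current walk. Vertices outside runs will be called *regular*. They have intensity $M(dx)\,dt/Z$. Given a regular vertex, the past and the future are independent, and the incoming and outgoing directions have bounded densities.

**6.** Fix $Y$ and $L$, and apply Lemma 2. A flight of the monster on the line $(z,\theta)$ scores a *hit* if $z\in K_\theta$ and the flight is in progress at time $t=t(z,\theta)$. A flight scores at most one hit, and any hit implies $\tau\le L$. By (7), given the skeleton, each flight scores with probability at most $C\vartheta$.

The intensity of flights in progress on a given line is right-continuous in time, so it may be evaluated at $t(z,\theta)$. Hence hits have intensity $\lambda F\,d\nu$, where
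$$(13)\qquad F=\frac{\mu(\Omega)}Z\big(1+\bar b-\Lambda\bar\rho\big)+O(g/H).$$
A bar denotes the average over $\zeta$ of the value at $(z+t\theta-\zeta,\theta)$, and the error term is absent for $m\ge3$. In long intervals the part of $F$ due to runs is $\bar\rho+o(1)$. We have $\bar b\asymp b(Y(t))$, and we put $\mathcal B=\int b(Y(t))\,d\nu$.

Two hits are *linked* if no short interval lies strictly between the intervals containing them. A linked pair is *remote* if its members are separated by a stretch of time $T_0$ inside a long interval without a run. Otherwise it is *close*.

**Lemma 3.** *The expected number $W$ of close pairs satisfies*
$$W\le C\vartheta\lambda(\mathcal E+\mathcal B)+Cg\lambda(L+\mathcal E)\qquad(m\ge3),$$
$$W\le(C\delta^3+o(1))\lambda(\mathcal E+\mathcal B)+o(r^{2/3})\lambda L\qquad(m=2).$$

*Proof.* Fix a small absolute constant $\eta_0$. Call a hit *wild* if its time lies in $U_{\eta_0}$, and *calm* otherwise. By (8) the expected number of wild hits is at most $C\lambda\mathcal E$.

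Every close pair is of one of three kinds.

(i) The earlier flight ends at a regular vertex and the later one starts at a regular vertex.

(ii) Both hits occur during the same run.

(iii) One hit occurs in a short interval. The other is on a flight of an adjacent run, different from the flight which this run shares with that short interval.

For $m\ge3$ only (i) occurs. By Lemma 1(b), at a negligible cost per unit time we may disregard the cases in which a short interval, or the stretch between the members of a close pair, contains more than $n=\ell^4$ regular vertices.

*Pairs of kind* (i). Given a regular vertex, let $\psi^-$ and $\psi^+$ be the conditional probabilities of a hit on the flight before it and on the flight after it. Let $P$ be the transition operator from one regular vertex to the next. It is a contraction of $L^2(M(dx)\,dt/Z)$, and we have to bound $\sum_{0\le k\le n}\langle\psi^-,P^k\psi^+\rangle$.

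Since $\psi^\pm\le C\vartheta$, the parts of $\psi^\pm$ due to wild hits have squared norms at most $C\vartheta\lambda\mathcal E$. Suppose that, on one side of a vertex, calm hits are possible in directions $\theta,\theta'$ at distances $s,s'$ from it. Then $|s\theta-s'\theta'|\le\eta_0|s-s'|+Cg$, whence $|s\theta-s'\theta'|\le Cg$. The calm part of $\psi^\pm$ is thus at most $C\vartheta(g/(g+s))^{m-1}$. Its squared norm is at most $C\vartheta$ times the expected sum of $(g/(g+s))^{m-1}$ over hits.

Let $x$ be the position of the skeleton at a hit. Vertices on $\partial D$, and those with $s\ge d(x)/2$, give terms at most $Cb(x)$. The others occur along the line with intensity at most $Ca(x)$, and
$$a(x)\int_0^{d(x)}\Big(\frac g{g+s}\Big)^{m-1}ds\le C(b(x)+g_*).$$
Therefore
$$(14)\qquad \|\psi^\pm\|^2\le C\vartheta\lambda(\mathcal E+\mathcal B+g_*|\nu|).$$
For $m=2$ we multiply by $n+1$. This suffices, because $n\vartheta\to0$.

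For $m\ge3$ use Lemma 1(b) to write $P^{k_0}=\Pi+R$, where $\Pi$ is the minorizing kernel. Then $R1\le1-c$ and $R^*1\le1$, so $\|R\|\le(1-c)^{1/2}$. The kernel $\Pi$ has bounded density and $P^*1\le1$. Hence for $j\le n$ the function $\Pi P^j\psi^+$ is at most $C$ times the expected number of hits in a time $Cn$, which is at most $C\lambda n$. Expanding $P^k$ at the first occurrence of $\Pi$, we get
$$\langle\psi^-,P^k\psi^+\rangle\le Ce^{-ck}\|\psi^-\|\,\|\psi^+\|+Cn\lambda^2|\nu| .$$
Since $n^2\lambda=o(g)$, summation and (14) prove the lemma for $m\ge3$.

*The pinned loop.* Let $m=2$, and let $t$ belong to a closed long interval. In the loop *pinned* at $(t,y,\theta)$, the shape, orientation, phase and shifts have their original distributions. The rotation and translation are chosen to put the monster at $y$ with velocity $\theta$ at time $t$. All counts are taken to be zero if $t$ falls in a pause.

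Given everything except the rotation and translation, the line of each flight of the loop has bounded density. Hence the law of a run, disintegrated over the position and velocity at time $t$, is at most $C$ times the pinned law. For the same reason, for any $\Phi\ge0$ depending on a hit and its run,
$$(15)\qquad \mathbf E\sum_{\text{hits during runs}}\Phi\le C\lambda\int\mathbf E^{t,\,z+t\theta,\,\theta}\,\Phi\;d\nu,\qquad t=t(z,\theta).$$
We need four estimates for the pinned loop. They hold for any fixed shifts.

(A) Consider the flight at cyclic distance $k\ge1$ from the pinned one. Given everything except $\xi$, its line is translated uniformly over a disc of radius comparable with $gk$. By (7) it scores with probability at most $C\vartheta/k$, even if it is prolonged. So, whatever the phase, the expected number of hits on the other flights of the run is at most $C\vartheta\ell$.

(B) Call a point of a link *marginal* if it is within $r^{1/10}$ of an end of its flight. Consider a flight of a link not containing the pinned flight, and vary only the angle $\omega$ of this link. The flight either turns about one of its ends, or is translated in directions bounded away from its own. Its non-marginal positions for $(t',\omega')$ and $(t'',\omega'')$ are therefore at distance at least $c|t'-t''|+cr^{1/10}|\omega'-\omega''|$, with $c$ absolute. If both are calm hits, this distance is at most $\eta_0|t'-t''|+3r$. Thus a calm non-marginal hit on this flight has probability at most $Cr^{9/10}$.

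(C) Let the pinned flight be a stroke. The zigzags whose words first differ from that of its zigzag in place $h$ take total time at most $C4^{-h}T$. At each such time, by varying $\sigma$, the monster is within $4r$ of the princess with probability at most $Cr^2\beta^{-2h}$. A calm hit keeps him within $4r$ of her for a time $r$ on its stroke. So the expected number of calm hits on these zigzags is at most $CrT(4\beta^2)^{-h}$.

(D) Let the pinned flight be a stroke. We claim that the expected number of calm hits on the other strokes of its zigzag is at most $Cr\ell n_0/H$.

Use coordinates in which the pinned stroke is horizontal, and consider the position at a time $t'$ on a stroke $k$ places away. Let $s$ be the time spent between $t$ and $t'$ on strokes not parallel to the pinned one. Up to signs, the derivative of this position in $t'$ is $1+O(\varphi)$, and its derivative in $\varphi$ is $2is(1+O(\varphi))+O(gk)$. If $s\ge s_0\ge C_1gk$ with $C_1$ large, these derivatives are nearly perpendicular. As in (B), the values of $\varphi$ giving a calm hit with $s\ge s_0$ then lie in an interval of length $Cr/s_0$. They have probability at most $Crn_0/s_0$. For $k\ge2$ we have $s\ge cHk$, and summation over $k$ gives the claimed bound.

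For $k=1$ divide the values $C_1g\le s\le H$ into dyadic ranges $[s_0,2s_0]$. A calm hit in such a range occurs when the princess is within $Cs_0$ of the point moving along the pinned line. By calmness, all such times lie in one fixed interval of length $Cs_0$. The time of the corner between the two strokes is then also confined to an interval of length $Cs_0$. This condition on the phase has probability at most $Cs_0/H$. So each range contributes at most $Crn_0/H$. By the same argument and (A), the range $s\le C_1g$ contributes at most $C(g/H)\vartheta=Cr/H$. The claim follows.

*Pairs of kind* (ii). We apply (15) in each of the following cases.

If one hit is wild, pin at it. By (A) these pairs contribute at most $C\vartheta\ell\lambda\mathcal E$.

If one hit is marginal, pin at it. Marginal phases have probability at most $CNr^{1/10}/T$, so by (A) the contribution is at most $C\lambda|\nu|\vartheta\ell Nr^{1/10}/T=o(r^{2/3})\lambda|\nu|$.

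From now on both hits are calm and non-marginal. They cannot be on the same link. Indeed, their distance would be at least $cr^{1/10}$ and at least an absolute constant times the time between them, which contradicts calmness. If one of them is on a link, pin at the other. By (B) the contribution is at most $C\lambda|\nu|Nr^{9/10}=o(r^{2/3})\lambda|\nu|$.

Suppose the hits are on zigzags whose words first differ in place $h$. The princess has then moved by at least $\beta^h/3$. A run covers only half of the loop, so she has done so in time at most $C4^{-h}T$. Both hit times therefore lie in $U_\eta$ with $\eta=c(4\beta)^h/T$. By (8) and (C) these pairs contribute at most
$$C\lambda\mathcal E\,rT^3\sum_{h\ge1}(64\beta^4)^{-h}\le C\delta^3\lambda\mathcal E,$$
because $64\beta^4>1$.

Suppose finally that the hits are on the same zigzag, at times $t,t'$. The monster has then advanced along its axis by at least $|t-t'|/(2n_0)+6g$. Both times lie in $U_{1/(2n_0)}$. By (8) and (D) the contribution is at most
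$$C\lambda\mathcal E\,r\ell n_0^3/H\le C\lambda\mathcal E\,\ell\,(64\beta^4)^{-q}=o(1)\lambda\mathcal E .$$

*Pairs of kind* (iii). If the hit on the flight of the run is wild, condition on the skeleton and on the shift of this flight. Each flight of the short interval scores with probability at most $C\vartheta$. These pairs thus contribute at most $Cn\vartheta\lambda\mathcal E=o(1)\lambda\mathcal E$.

Otherwise pin the loop at the common endpoint of the two intervals. The expected number of calm hits on the other flights of the run is at most $r^{1/2}$, as the following bounds show.

- By (A), pinning on a link contributes at most $C\vartheta\ell N/T$.
- By (A) averaged over the phase, hits on links contribute at most $C\vartheta\ell N/J$ when the pinned flight is a stroke.
- The prolonged flight at the far end of the run contributes at most $C\vartheta/J$.
- By (C) and (D), the remaining hits contribute at most $C\ell rT/(NH^2)$.

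Each of these is $O(r^{3/5})$. Given the state at the common endpoint, the run and the short interval are independent, and the stationary density of flights is bounded below. By (9) each such endpoint therefore contributes at most $Cr^{1/2}\lambda T_0$. There are at most $2L/T+2$ of them, and $|\nu|\le L+\mathcal E$. Adding up all the contributions proves the lemma. $\square$

**7.** It remains to pass from pairs of hits to the probability of survival. Number the intervals $I_1,I_2,\dots$. Let $A_k$ now be the event of a hit during $I_k$, and let $p_k$ be the expected number of such hits. By (9), $\max p_k\to0$. Let $Q_k$ be the probability that none of $A_1,\dots,A_k$ occurs, with $Q_k=1$ for $k\le0$.

By Lemma 1(b), conditioning on the history up to the start of a short interval changes the law after its end by a negligible amount $\epsilon_r$ in total variation. Hence $Q_{k-1}-Q_k\le(p_k+\epsilon_r)Q_{k-3}$, and by induction $Q_k\ge Q_{k-1}/2$. Let $I_i$ be the last short interval before $I_k$, and $I_{i'}$ the last one before $I_i$; an index is taken to be 1 if there is no such interval. Then $i'\ge k-4$, and
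$$Q_{k-1}-Q_k\ge Q_{i-1}(\mathbf P(A_k)-\epsilon_r)-Q_{i'-1}\sum_{i\le j<k}(\mathbf P(A_j\cap A_k)+\epsilon_r).$$
Thus
$$Q_k/Q_{k-1}\le1-\mathbf P(A_k)+C\sum_{i\le j<k}\mathbf P(A_j\cap A_k)+C\epsilon_r.$$

Also, $\mathbf P(A_k)$ is at least $p_k$ minus the expected number of pairs of hits in $I_k$. Let $w_k$ be the expected number of remote pairs within $I_k$. Let $W'$ be that of remote pairs in different intervals. Using $-\log(1-x)\ge x+x^2/2$, we obtain, up to a negligible multiple of $L+1$,
$$(16)\qquad -\log\mathbf P(\tau>L)\ge\sum_kp_k+\sum_{I_k\text{ long}}\Big(\frac{p_k^2}2-(1+p_k)w_k\Big)-C(W+W').$$

Let $m\ge3$. There are no long intervals and no remote pairs. By (12) and (13),
$$\sum_k p_k\ge\lambda(1-Cg)(L-1+\mathcal E+c\mathcal B).$$
Fix $K$ so large that $\vartheta=K^{1-m}$ is small. Then the terms of Lemma 3 containing $\mathcal E$ and $\mathcal B$ are absorbed, and
$$\mathbf P(\tau>L)\le\exp\big(-\lambda(1-CKr)L+C\lambda\big).$$
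The strategy depends neither on $Y$ nor on $L$. Integration over $L$ gives the upper bound in (2).

Let $m=2$, so that $\Lambda\asymp\delta r^{2/3}$. Let $q_k\le C\varepsilon\Lambda$ be the expected number of hits during a run in the long interval $I_k$. By (9) the short intervals have total $\nu$-mass at most $o(1)L+CT_0$. So (12) and (13) give
$$(17)\qquad \sum_kp_k\ge\lambda L\big(1+\alpha\Lambda-o(\Lambda)\big)-\Lambda\sum_kq_k+c\lambda(\mathcal E+\mathcal B)-C\lambda .$$

Consider a hit in a long interval without a run. A time $T_0$ later, the conditional law of the state is negligibly far from the stationary law of the $f_1$-walk. That law is $Z/Z_1$ times the part of the unconditional law outside runs. Up to negligible terms, therefore,
$$w_k\le\frac Z{2Z_1}(p_k-q_k)^2,\qquad \frac Z{Z_1}=1+\alpha+O(\varepsilon^2)+o(1).$$
A remote pair in different intervals has a member in a short interval. The same argument then gives $W'\le C\lambda T_0\Lambda(L/T+1)=o(\Lambda)\lambda L+o(\lambda)$.

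Since $p_k\le C\Lambda$, for small $r$ we have
$$\frac{p_k^2}2-(1+p_k)w_k\ge\Lambda q_k-\Big(\frac\alpha2+C\varepsilon^2\Big)\Lambda^2-C\Lambda|p_k-\Lambda| .$$
Sum this over the long intervals meeting $[0,L]$. By (13) and the lower bound in (9),
$$\sum|p_k-\Lambda|\le C\lambda(\mathcal E+\mathcal B)+o(1)\lambda L+C\Lambda .$$
Note also that $\Lambda^2=o(\lambda)$. When we add (17), the terms $\Lambda q_k$ cancel. By (16) and Lemma 3,
$$-\log\mathbf P(\tau>L)\ge\lambda L\Big(1+\Big(\frac\alpha2-C\varepsilon^2-o(1)\Big)\Lambda\Big)+\big(c-C\delta^3-o(1)\big)\lambda(\mathcal E+\mathcal B)-C\lambda .$$

Fix $\delta$ so small that the second term is non-negative for small $r$. Fix $\varepsilon$ so small that $\alpha/2-C\varepsilon^2\ge c\varepsilon$. Then, with a new constant $c>0$, for every continuous $Y$ and every $L$,
$$\mathbf P(\tau>L)\le\exp\big(-\lambda(1+cr^{2/3})L+C\lambda\big).$$
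Integration over $L$ gives the upper bound in (1).

The speed $\lambda^{1/3}$ used by the princess in Section 3 tends to zero. So the last sentence of the Theorem holds as well, and the proof is complete. $\square$
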